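# Alternating Minimization for the Ambrosio–Tortorelli Model in Function Space: Convergence without Irreversibility and a Counterexample with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization of the Ambrosio–Tortorelli functional is a standard solver in image segmentation and phase-field fracture. We study its convergence before discretization, in dimensions $d=2,3$ and with positive residual stiffness. We assume that the undamaged linear problem is coercive and has $W^{1,p}$ regularity for some $p>d$. Without the irreversibility constraint, we prove a Kurdyka–Łojasiewicz inequality in the energy space, also for linear elasticity. The whole sequence of iterates then converges, even if each subproblem receives only one uniformly preconditioned iteration. With the irreversibility constraint, convergence can fail. For suitable parameters on a periodic cell we construct a $C^\infty$ damage field from the previous load step for which the exact scheme, started at that field, accumulates on a whole circle of critical points.

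## 1. Introduction

This paper asks whether alternating minimization of the Ambrosio–Tortorelli functional [3] converges in function space. We write the functional as

$$L(u,s)=\frac12\int_\Omega\Big((s^2+\eta)|\varepsilon(u)|^2+\beta|u|^2-2f\cdot u+\ell^2|\nabla s|^2+(1-s)^2\Big)\,dy,\qquad \eta>0. \tag{1.1}$$

In segmentation, $u$ is an image, $\varepsilon(u)$ is a multiple of $\nabla u$, and $s$ marks the edges. In fracture [8], $u$ is a displacement, $\varepsilon(u)$ is a weighted strain, and $s$ measures the soundness of the material. The alternating, or staggered, scheme is

$$u^{k+1}=\arg\min_u L(u,s^k),\qquad s^{k+1}=\arg\min_{0\le s\le\psi}L(u^{k+1},s). \tag{1.2}$$

For $\psi\equiv1$ the bounds are inactive and both subproblems are linear. In fracture, $\psi$ is the phase field of the previous load step, the constraint $s\le\psi$ expresses irreversibility, and one usually starts from $s^0=\psi$.

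Deng, Ben Ayed and Sun [11] showed that a fixed number of preconditioned iterations per subproblem suffices for convergence of the discrete segmentation model. Their proof uses the Kurdyka–Łojasiewicz (KL) theory of semialgebraic functions [4], so it is confined to finite dimensions. They name constraints as a subject for further study.

In function space, cluster points are known to be critical [7, 10], which gives convergence when critical points are isolated. Convergence is also known for modified schemes, which impose $s^{k+1}\le s^k$ at every iteration [2] or use stabilization under additional hypotheses [9]. To our knowledge, the question for (1.2) itself has remained open. The Łojasiewicz–Simon theorem [21] does not apply directly, because $L$ is not even finite on all of $H^1\times H^1$ and inexact iterates need not be more regular than that.

We make three contributions, under the assumptions (A1) and (A2) of Section 2. First, for $\psi\equiv1$, we prove that critical points are regular and satisfy a KL inequality in the energy space (Theorems 1 and 2). This includes three-dimensional elasticity, where De Giorgi's theorem does not apply to $u$. For scalar $u$, regularity of critical points is known [5]. Second, we deduce that for $\psi\equiv1$ the whole sequence converges whenever each inner solve achieves a fixed fraction of the possible decrease (Theorem 3). Third, we show that (1.2) can fail to converge for a smooth $\psi$ on a two-dimensional torus (Theorem 4).

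The counterexample uses a variant of the classical spiral for smooth gradient flows [18, 1]. Earlier examples of nonconvergence, for parabolic equations [19] and for block descent [6], design the nonlinearity or the objective. Here the energy is (1.1) with constant coefficients, and the spiral enters only through $\psi$.

Section 2 introduces the models and the elliptic estimates. Section 3 presents the preconditioned framework and the KL inequality. Section 4 proves global convergence, Section 5 gives the counterexample, and Section 6 concludes.

## 2. The models and elliptic estimates

Let $d\in\{2,3\}$ and let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^d$ or a flat $d$-torus. The Dirichlet part $\Gamma\subset\partial\Omega$ is closed and possibly empty, with $\mathcal H^{d-1}(\Gamma\cap B_r(y))\ge cr^{d-1}$ for $y\in\Gamma$ and $r\le1$. Put

$$V=\{v\in H^1(\Omega;\mathbb R^m):v=0\text{ on }\Gamma\},\qquad \varepsilon(u)=\varepsilon_0+Du,\qquad Du=\mathsf B\nabla u.$$

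Here $\mathsf B$ is a bounded measurable field of linear maps, and $\varepsilon_0$ carries the boundary displacement or mean strain. We take $\eta,\ell>0$, $\beta\ge0$ and $f\in L^2$. An unlabelled norm is the $H^1$ norm, and $\|\cdot\|_q$ is the $L^q$ norm.

For a bounded positive function $a$ let $\langle A_av,w\rangle=\int (a\,Dv\cdot Dw+\beta v\cdot w)$. For $q\ge2$ let $V_q=V\cap W^{1,q}$, and let $Z_q$ be the space of functionals on $V$ that are bounded for the $W^{1,q'}$ norm. We assume throughout:

- **(A1)** $\langle A_1v,v\rangle\ge c\|v\|^2$ on $V$.
- **(A2)** For some $p\in(d,6]$, $\varepsilon_0\in L^p$ and $A_1:V_p\to Z_p$ is an isomorphism.

Both assumptions concern only the undamaged linear problem. For $d=2$ and $\Gamma$ regular in Gröger's sense, the isomorphism property holds for some $p>2$, for the gradient [13] and for elasticity [15]. For $d=3$ and constant coefficients it is classical on tori, and on smooth domains when $\Gamma$ is a union of boundary components. By reflection it also holds for the Neumann image model on a box.

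Let $G=(1-\ell^2\Delta)^{-1}$ with Neumann conditions, $Y=H^1\cap C(\overline\Omega)$, and $\Omega_r=\Omega\cap B_r(y)$ for $y\in\overline\Omega$ and small $r$. We use three standard scalar facts.

- **(F1)** $G:L^q\to Y$ is compact for $q>d/2$.
- **(F2)** There is $\gamma>0$ such that, if $h$ is harmonic in $\Omega_r$ with Neumann conditions on $\partial\Omega$, then $\int_{\Omega_{\tau r}}|\nabla h|^2\le C\tau^{d-2+\gamma}\int_{\Omega_r}|\nabla h|^2$ for $0<\tau<1$.
- **(F3)** If $d=3$, the kernel of $G$ is at least $c|y-y'|^{-1}$.

The first two follow from De Giorgi's theorem after flattening and reflection [17]. The third follows from the Gaussian lower bound for the Neumann heat kernel [14].

The next lemma adapts arguments from [13, 12].

**Lemma 1.** *(i) There is $q_0\in(2,p]$ such that $\|Dv\|_{q_0}\le C\|A_av\|_{Z_{q_0}}$ for all $v\in V$ and all measurable $a$ with $\eta\le a\le1+\eta$.*

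*(ii) If $a\in C(\overline\Omega)$ is positive, then $A_a:V_p\to Z_p$ is an isomorphism.*

*Proof.* (i) Elements of $Z_q$ have the form $w\mapsto\int (F_0\cdot w+F_1:\nabla w)$ with $F_i\in L^q$. By interpolation, $A_1^{-1}:Z_q\to V_q$ is bounded for $2\le q\le p$.

Let $\mathcal Dv=(Dv,\sqrt\beta v)$ and let $\Pi$ be the $L^2$-orthogonal projection onto $\mathcal DV$. It is bounded on $L^p$ by (A2). By the Riesz–Thorin theorem, its norm on $L^q$ tends to $1$ as $q\downarrow2$. With $\mathbf a=\operatorname{diag}(a,1)/(1+\eta)$ we have

$$\mathcal Dv=(1+\eta)^{-1}\mathcal DA_1^{-1}A_av+\Pi(I-\mathbf a)\mathcal Dv .$$

Since $|I-\mathbf a|\le\max(1,\eta)/(1+\eta)<1$, the Neumann series converges in $L^q$ for $q$ near $2$.

(ii) Choose a smooth $b>0$ with $\|ab-1\|_\infty$ so small that $A_{ab}$ is an isomorphism. The map $v\mapsto A_a(bv)-A_{ab}v$ contains no derivative of $v$, so it is compact from $V_p$ to $Z_p$. Thus $A_a$ is Fredholm of index zero. It is injective by (A1). ∎

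For Lipschitz $\psi$ with $0<\psi\le1$, let $\mathcal X_\psi=\{(u,s)\in V\times H^1:0\le s\le\psi\}$. Write $U(s)$ and $S(u)$ for the two minimizers in (1.2). For $x=(u,s)\in\mathcal X_\psi$ define the *gaps*

$$g_1(x)=L(x)-L(U(s),s),\qquad g_2(x)=L(x)-L(u,S(u)),\qquad g=g_1+g_2 .$$

We call $x$ *critical* if $g(x)=0$. With $\|\varphi\|_u^2=\int(\ell^2|\nabla\varphi|^2+(1+|\varepsilon(u)|^2)\varphi^2)$, strong convexity gives

$$g_1\ge c\|u-U(s)\|^2,\qquad g_2\ge\tfrac12\|s-S(u)\|_u^2. \tag{2.1}$$

Truncating $s$ to $[0,1]$ does not increase $L$. So the bound $s\ge0$ can be dropped in the definition of $S(u)$, and so can the upper bound when $\psi\equiv1$. In that case $|\partial_sL(x)[\varphi]|\le\sqrt{2g_2}\,\|\varphi\|_u$.

Subtracting the equations for $U(s)$ and $U(\tilde s)$ gives

$$\langle A_{s^2+\eta}(U(s)-U(\tilde s)),w\rangle=-\int(s^2-\tilde s^2)\,\varepsilon(U(\tilde s))\cdot Dw . \tag{2.2}$$

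Hence $U(s_j)\to U(s)$ in $H^1$ if $0\le s_j\le1$ and $s_j\to s$ in measure. If $u_j\to u$ in $H^1$, then $L(u_j,s)-L(u,s)\to0$ uniformly over $0\le s\le1$, so $S(u_j)\to S(u)$ by (2.1). Together with dominated convergence, this shows that $L$ and $g$ are continuous on $\mathcal X_\psi$.

## 3. Preconditioned framework and KL properties

**Definition 1.** Let $0<\vartheta\le1$. A sequence $(u^k,s^k)$ in $\mathcal X_\psi$ is a *$\vartheta$-sequence* if, with $x^k=(u^{k+1},s^k)$,

$$L(x^k)\le L(u^k,s^k)-\vartheta g_1(u^k,s^k),\qquad L(u^{k+1},s^{k+1})\le L(x^k)-\vartheta g_2(x^k).$$

The exact scheme (1.2) is the case $\vartheta=1$. The proximal form of preconditioning used in [11] is also covered.

**Lemma 2.** *Add $\frac12\|u-u^k\|_{M_k}^2$ and $\frac12\|s-s^k\|_{N_k}^2$ to the two problems in (1.2). Suppose that $M_k$ and $N_k$ are nonnegative and at most $\Lambda$ times the Hessian of the respective subproblem. Then the iterates form a $\vartheta$-sequence with $\vartheta=1/(4+4\Lambda)$.*

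*Proof.* Move a fraction $t=1/(2+2\Lambda)$ of the way to the exact minimizer. By convexity $L$ decreases by at least $tg_i$. By strong convexity the proximal term is at most $\Lambda t^2g_i\le tg_i/2$. ∎

For $\psi\equiv1$ the $s$-step may also be computed without bounds and then truncated. Each step is then one linear preconditioned iteration.

Write $L_k=L(u^k,s^k)$ and $\Delta_k=L_k-L_{k+1}$.

**Lemma 3.** *In a $\vartheta$-sequence, each half step has length at most $C$ times the square root of the corresponding gap at its starting point. Moreover*

$$g(x^k)\le\Delta_k/\vartheta,\qquad \|u^{k+1}-u^k\|+\|s^{k+1}-s^k\|\le C\sqrt{\Delta_k/\vartheta}. \tag{3.1}$$

*The sequence is precompact in $H^1\times H^1$, and its cluster points are critical.*

*Proof.* By (2.1), both ends of a half step lie within $C\sqrt{g_i}$ of the same minimizer. This, Definition 1 and $g_1(x^k)\le g_1(u^k,s^k)$ give (3.1).

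By (A1), $L$ is bounded below and $s^k$ is bounded in $H^1$. In particular $\Delta_k\to0$. Along any subsequence with $s^k\to s$ in $L^2$, we get $u^{k+1}\to U(s)$ from $g_1(x^k)\to0$. We then get $s^k\to S(U(s))$ in $H^1$ from $g_2(x^k)\to0$. ∎

We turn to regularity. The main point is that $s$ is bounded and almost subharmonic. The coefficient $s^2+\eta$ is therefore nearly constant in the mean near every point, whatever $u$ does there.

**Theorem 1.** *Let $\psi\equiv1$. Every critical point $(u,s)$ satisfies $s\in C(\overline\Omega)$ and $u\in V_p$.*

*Proof.* Put $a=s^2+\eta$ and $\nu=2-2d/p>0$. For $y\in\overline\Omega$ let

$$\Phi(r)=r^\nu+r^{2-d}\int_{\Omega_r}|\nabla u|^2,\qquad \Psi(r)=r^{2-d}\int_{\Omega_r}|\nabla s|^2 .$$

The equation $-\ell^2\Delta s+(1+|\varepsilon(u)|^2)s=1$ holds against bounded $H^1$ test functions.

*Step 1: $\Psi(r)\to0$ at every $y$.* This is clear for $d=2$. For $d=3$, test with $s\,G\xi$, where $\xi\ge0$ is bounded and $\int\xi=1$. Dropping nonnegative terms gives

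$$\ell^2\int|\nabla s|^2G\xi+\tfrac12\int s^2\xi\le\int G\xi=1 .$$

Let $\xi$ concentrate at $y$. By (F3) and Fatou's lemma, $\int|\nabla s(y')|^2|y-y'|^{-1}dy'<\infty$, which proves the claim.

*Step 2: decay for $u$.* Let $\zeta$ be a cutoff supported in $B_r(y)$, equal to $1$ on $B_{r/2}(y)$, with $|\nabla\zeta|\le C/r$. Let $u_r=0$ if $B_r(y)$ meets $\Gamma$, and otherwise let $u_r$ be the mean of $u$ on $\Omega_r$. Then $w=\zeta(u-u_r)\in V$, and

$$\langle A_aw,\phi\rangle=\int a\big(\mathsf B((u-u_r)\otimes\nabla\zeta)-\zeta\varepsilon_0\big)\cdot D\phi-\int a\,\varepsilon(u)\cdot\mathsf B(\phi\otimes\nabla\zeta)+\int\zeta(f-\beta u_r)\cdot\phi .$$

For $q\in\{q_0,p\}$ and some $K=K(\Omega)$, the Sobolev and Poincaré inequalities give

$$\|u-u_r\|_{L^q(\Omega_r)}\le Cr^{1+\frac dq-\frac d2}\|\nabla u\|_{L^2(\Omega_{Kr})},\qquad \|\phi\|_{L^2(\Omega_r)}\le Cr^{1+\frac dq-\frac d2}\|\phi\|_{W^{1,q'}} .$$

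Hence $\|A_aw\|_{Z_q}\le Cr^{d/q-d/2}N$, where $N=\|\nabla u\|_{L^2(\Omega_{Kr})}+r^{d/2-d/p}$.

Let $a_0=s_r^2+\eta$, with $s_r$ the mean of $s$ on $\Omega_r$, and let $w_0=A_{a_0}^{-1}A_aw$. Lemma 1(ii) holds uniformly for constants in $[\eta,1+\eta]$, so

$$\|\nabla w_0\|_{L^2(\Omega_{\tau r})}\le C\tau^{d/2-d/p}N .$$

Define $t$ by $1/t=1/2-1/q_0$. Poincaré's inequality gives $\int_{\Omega_r}|a-a_0|^t\le Cr^d\Psi(Kr)$. By Lemma 1(i),

$$\|w-w_0\|\le C\|a-a_0\|_{L^t(\Omega_r)}\|Dw\|_{q_0}\le C\Psi(Kr)^{1/t}N .$$

After renaming $Kr$ as $r$, we obtain for $\tau\le1/(2K)$

$$\Phi(\tau r)\le C\big(\tau^\nu+\tau^{2-d}\Psi(r)^{2/t}\big)\Phi(r). \tag{3.2}$$

*Step 3: decay for $s$.* Let $h$ minimize the Dirichlet integral among functions equal to $s$ outside $B_r(y)$. Then $0\le h\le1$. Testing with $s-h$ gives $\ell^2\int|\nabla(s-h)|^2\le\int_{\Omega_r}(1+|\varepsilon(u)|^2)$. With (F2),

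$$\Psi(\tau r)\le C\tau^\gamma\Psi(r)+C\tau^{2-d}\Phi(r). \tag{3.3}$$

*Step 4: iteration.* Fix $\tau$ small and then $\delta_0$ small, both independent of $y$. By (3.2) and (3.3),

$$\Psi(r)\le\delta_0\quad\Longrightarrow\quad\Phi(\tau r)\le\tfrac12\Phi(r),\quad \Psi(\tau r)\le\tfrac12\Psi(r)+C_0\Phi(r).$$

Given $y_0\in\overline\Omega$, Step 1 and the first inequality provide a radius $r$ with $\Psi(r)<\delta_0$ and $\Phi(r)<\delta_0/(2C_0)$ at $y_0$. These bounds also hold at all nearby centres, and they propagate to all radii $\tau^jr$. Thus $\Psi(\tau^jr)\le C(1+j)2^{-j}$ uniformly near $y_0$. By Morrey's lemma, $s$ is Hölder continuous there. Finally, Lemma 1(ii) gives $u\in V_p$. ∎

The next proof starts from a finite-dimensional reduction, as in [21]. It then compares an arbitrary finite-energy state with a regular state of the reduced family.

**Theorem 2.** *Let $\psi\equiv1$ and let $x^*=(u^*,s^*)$ be critical. There are $\theta\in[\frac12,1)$ and $C$ such that*

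$$|L(x)-L(x^*)|^{2\theta}\le C\,g(x)$$

*for all $x\in\mathcal X_1$ in an $H^1\times H^1$ neighbourhood of $x^*$.*

*Proof.* By Lemma 1(ii), $U:Y\to V_p$ is analytic. Hence so is the map

$$\mathcal G:Y\to Y,\qquad \mathcal G(s)=s-1+G\big(s|\varepsilon(U(s))|^2\big).$$

It represents $\partial_sL(U(s),s)$ in the inner product $(\varphi,\chi)_\ell=\int(\ell^2\nabla\varphi\cdot\nabla\chi+\varphi\chi)$. By Theorem 1, $s^*\in Y$. Fix a ball around $s^*$ in $Y$ on which $|s|\le2$ and $\|\varepsilon(U(s))\|_p$ is bounded.

Let $P$ be the projection onto the first $n$ eigenfunctions of $G$, which belong to $Y$. Since $p>d$, the embedding $H^1\subset L^{2p/(p-2)}$ is compact. So there are numbers $\lambda_n\to0$ such that, for $\tilde s$ in the fixed ball,

$$\|\varphi\,\varepsilon(U(\tilde s))\|_2\le\lambda_n\|\varphi\|\qquad\text{whenever }P\varphi=0. \tag{3.4}$$

By (2.2), $\|U'(s^*)\varphi\|\le C\|\varphi\,\varepsilon(u^*)\|_2$. Therefore $(\mathcal G'(s^*)\varphi,\varphi)_\ell\ge(c-C\lambda_n^2)\|\varphi\|^2$ on $(I-P)Y$. For large $n$, the operator $(I-P)\mathcal G'(s^*)$ is thus injective on $(I-P)Y$. It is a compact perturbation of the identity by (F1), so it is invertible.

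The implicit function theorem gives an analytic family $\tilde s(\xi)$ in the fixed ball, for $\xi$ near $\xi^*=Ps^*$, with

$$P\tilde s(\xi)=\xi,\qquad (I-P)\mathcal G(\tilde s(\xi))=0,\qquad \tilde s(\xi^*)=s^* .$$

The function $E(\xi)=L(U(\tilde s(\xi)),\tilde s(\xi))$ is analytic and has gradient $\mathcal G(\tilde s(\xi))$. Łojasiewicz's inequality [16] gives $|E(\xi)-E(\xi^*)|^\theta\le C|\nabla E(\xi)|$ near $\xi^*$, for some $\theta\in[\frac12,1)$.

Now let $x=(u,s)\in\mathcal X_1$ be near $x^*$ and write $g=g(x)$. Put

$$\xi=Ps,\quad \tilde s=\tilde s(\xi),\quad \tilde u=U(\tilde s),\quad \tilde\varepsilon=\varepsilon(\tilde u),\quad v=u-\tilde u,\quad \varphi=s-\tilde s .$$

Then $P\varphi=0$ and $|\varphi|\le3$. By (2.1), (2.2) and (3.4), $\|v\|\le C\sqrt g+C\lambda_n\|\varphi\|$. Since $\partial_sL(\tilde u,\tilde s)[\varphi]=0$,

$$\|\varphi\|_u^2=\partial_sL(x)[\varphi]-\int\tilde s\varphi\big(2\tilde\varepsilon\cdot Dv+|Dv|^2\big)\le\sqrt{2g}\,\|\varphi\|_u+Cg+C\lambda_n^2\|\varphi\|^2 .$$

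These constants do not depend on $n$. Fixing $n$ large, we conclude that $\|\varphi\|_u+\|v\|\le C\sqrt g$.

For a unit vector $\chi$ in the range of $P$, both $\|\chi\|_\infty$ and $\|\chi\|_u$ are bounded. Hence

$$|\partial_sL(\tilde u,\tilde s)[\chi]|\le|\partial_sL(x)[\chi]|+C\|\varphi\|_u+C\|v\|\le C\sqrt g ,$$

that is, $|\nabla E(\xi)|\le C\sqrt g$. Passing through the state $(u,\tilde s)$ also gives

$$L(x)-E(\xi)=\partial_sL(x)[\varphi]-\tfrac12\|\varphi\|_u^2+\tfrac12\langle A_{\tilde s^2+\eta}v,v\rangle=O(g).$$

Thus $|L(x)-L(x^*)|\le Cg+Cg^{1/(2\theta)}$. Since $g\le1$ near $x^*$, the theorem follows. ∎

## 4. Global convergence without irreversibility

**Theorem 3.** *Assume (A1), (A2) and $\psi\equiv1$. Every $\vartheta$-sequence has finite length in $H^1\times H^1$ and converges to a critical point. If $\theta$ is an exponent from Theorem 2 at the limit, the error is $O(\tau^k)$ for some $\tau<1$ when $\theta=\frac12$, and $O(k^{-(1-\theta)/(2\theta-1)})$ otherwise.*

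*Proof.* Let $e_k=L_k-\lim_jL_j$. If some $e_k=0$, the sequence is constant from then on by (3.1). So assume $e_k>0$.

By Lemma 3, the cluster set is compact and consists of critical points with energy $\lim_jL_j$. Cover it by finitely many neighbourhoods from Theorem 2 and take the largest exponent $\theta$. For large $k$, (3.1) gives

$$e_k\le\Delta_k+L(x^k)-\lim_jL_j\le C\Delta_k^{1/(2\theta)} .$$

Therefore

$$\sqrt{\Delta_k}\le C\Delta_ke_k^{-\theta}\le C\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big).$$

By (3.1), the length after step $k$ is at most $Ce_k^{1-\theta}$, so the sequence converges. We may now take $\theta$ to be the exponent at the limit. The rates follow from $e_k-e_{k+1}\ge ce_k^{2\theta}$. ∎

## 5. Nonconvergence under the irreversibility constraint

In this section $\Omega$ is a flat two-dimensional torus, $u$ is scalar, $f=0$, $\beta>0$, and $\varepsilon(u)=M\mathbf e+\nabla u$ with $\mathbf e=(1,0)$. This is a periodic cell under a prescribed mean strain, and (A1) and (A2) hold. For a state $\bar x$ we write $\bar x_z=\bar x(\cdot-z)$.

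**Theorem 4.** *There are a torus, parameters $\eta,\beta,\ell,M>0$, and a smooth state $\bar x$ with pairwise distinct translates, for which the following holds. For every $\vartheta\in(0,1]$ there are $\psi\in C^\infty(\Omega)$ with $0<\psi<1$ and a circle $\mathcal C\subset\Omega$ such that each of the following sequences has cluster set $\{\bar x_z:z\in\mathcal C\}$:*

*(a) every $\vartheta$-sequence starting in a certain nonempty open subset of $\mathcal X_\psi$;*

*(b) the exact scheme (1.2) started at $s^0=\psi$, or at any admissible $s^0$ close enough to $\psi$ in $H^1$.*

We first find a stable pattern that can be translated at no cost in energy. We then press on its peak with an obstacle that makes it slide forever.

### 5.1 A stable pattern

**Lemma 4.** *There are a torus, parameters, and a smooth critical point $\bar x=(\bar u,\bar s)$ for $\psi\equiv1$ such that:*

*(i) $\bar u$ is odd, $\bar s$ is even, and $0<\bar s<1$;*

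*(ii) $\bar s(0)-\bar s(y)\ge c|y|^2$, where $|y|$ is the distance to $0$ on the torus;*

*(iii) the second variation of $L$ at $\bar x$ is nonnegative, with kernel spanned by $\partial_1\bar x$ and $\partial_2\bar x$.*

*Proof.* Let $c_0=\sqrt{5/6}$ and $k_\pm=(c_0,\pm\sqrt{1/6})$. Take the torus whose wave vectors are $\mathbb Zk_++\mathbb Zk_-$. With $s_0=(1+M^2)^{-1}$ put

$$s=s_0(1+\varphi),\quad u=Mw,\quad \eta=s_0^2,\quad \ell^2=\kappa M^2,\quad \beta=\beta's_0^2 .$$

Let $\langle\cdot\rangle$ denote the mean. Up to a positive factor and an additive constant, $L$ equals $F_2+F_3+F_4+\langle\beta'w^2+M^{-2}\varphi^2\rangle$, where

$$F_2=\langle\kappa|\nabla\varphi|^2+\varphi^2+4\varphi\,\partial_1w+2|\nabla w|^2\rangle,\quad F_3=2\langle\varphi^2\partial_1w+\varphi|\nabla w|^2\rangle,\quad F_4=\langle\varphi^2|\nabla w|^2\rangle .$$

The mean of $w$ contributes only $\beta'\langle w\rangle^2$, so we take $\langle w\rangle=0$. We first compute at $\beta'=M^{-2}=0$ and $\kappa=2/3$.

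Consider a mode $\varphi=p\cos(k\cdot y)$, $\nabla w=q\,n\cos(k\cdot y)$, with $n=k/|k|$. On it,

$$F_2=\tfrac12\big(Q(k)p^2+2(q+n_1p)^2\big),\qquad Q(k)=\tfrac23|k|^2+1-2n_1^2 .$$

We have $Q(\pm k_\pm)=0$. Every other nonzero wave vector has $n_1=0$ or $|k|^2\ge7/3$, so that $Q>0$. Constant $\varphi$ also gives a positive value. The kernel of $F_2$ thus consists of the translates of

$$\varphi=b_++b_-,\qquad \nabla w=-c_0(b_+k_++b_-k_-),\qquad b_\pm=A_\pm\cos(k_\pm\cdot y).$$

On these elements $F_3=0$ and $F_4=\frac5{16}(A_+^4+A_-^4)+\frac{35}{36}A_+^2A_-^2$. The derivative of $F_3$ in the direction $(w',\varphi')$ is $\langle J_0\varphi'+J_1\cdot\nabla w'\rangle$, with

$$J_0=-\tfrac53(b_+^2+b_-^2)-\tfrac{40}9b_+b_-,\qquad J_1=\sum_\pm b_\pm^2(2\mathbf e-4c_0k_\pm)-\tfrac83b_+b_-\mathbf e .$$

Let $j_0$ and $j_1$ be the coefficients of $\cos(k\cdot y)$ in $J_0$ and $J_1\cdot n$. Minimizing over the mode $k$ contributes $-(j_0-n_1j_1)^2/(8Q)-j_1^2/16$ at fourth order:

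| $k$ | $n_1$ | $Q$ | $j_0$ | $j_1$ | contribution |
|---|---|---|---|---|---|
| $2k_\pm$ | $c_0$ | $2$ | $-\frac56A_\pm^2$ | $-c_0A_\pm^2$ | $-\frac5{96}A_\pm^4$ |
| $k_++k_-$ | $1$ | $\frac{11}9$ | $-\frac{20}9A_+A_-$ | $-\frac43A_+A_-$ | $-\frac{19}{99}A_+^2A_-^2$ |
| $k_+-k_-$ | $0$ | $\frac{13}9$ | $-\frac{20}9A_+A_-$ | $0$ | $-\frac{50}{117}A_+^2A_-^2$ |

The constant mode contributes $-\langle J_0\rangle^2/4=-\frac{25}{144}(A_+^2+A_-^2)^2$.

Now let $\kappa=2/3-t$ and perform the Lyapunov–Schmidt reduction in $H^4\times H^4$, with small parameters $t,\beta',M^{-2}$. Translations rotate the phases of $b_\pm$ independently, so the reduced energy is an analytic function of $X_\pm=A_\pm^2$ and the parameters. For $\beta'=M^{-2}=0$ it equals

$$-\tfrac t2(X_++X_-)+\tfrac{25}{288}(X_+^2+X_-^2)+\tfrac{59}{10296}X_+X_-+O\big(|X|(|t|+|X|)^2\big).$$

The quadratic form in $X$ is positive definite. So for small $t>0$ there is a nondegenerate local minimum with $X_\pm=(c+o(1))t$, where $c>0$. For fixed $t$ it persists when $\beta'$ and $M^{-2}$ are small and positive.

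Choose the corresponding solution with zero phases and $A_\pm>0$. It is smooth by elliptic regularity, and uniqueness in the reduction gives the parities in (i). We have $\varphi=b_++b_-+O(t)$ in $C^2$, with $A_\pm$ of order $\sqrt t$. This gives (ii) and the bounds in (i). Finally, the second variation is positive definite on the complement of the four-dimensional kernel above. Its Schur complement is the reduced Hessian, which is nonnegative and vanishes only along the two phases. This gives (iii). ∎

### 5.2 The iteration near the pattern

By (ii), $\mathcal M=\{\bar x_z\}$ is a smooth embedded torus in $H^1\times H^1$. In a thin tube around it, each $x$ has a unique nearest point $\bar x_{z(x)}$, and $z(x)$ is Lipschitz. Put

$$\delta(x)=\|x-\bar x_{z(x)}\|,\qquad \bar L=L(\bar x),\qquad H(z)=\max_\Omega(\bar s_z-\psi)_+ .$$

**Lemma 5.** *There is a tube in which, uniformly over obstacles with $\operatorname{Lip}\psi\le\operatorname{Lip}\bar s+1$, every $x\in\mathcal X_\psi$ satisfies*

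$$c\delta^2\le L(x)-\bar L\le C\delta^2,\qquad H^3\le C\delta,\qquad \delta^2\le C\big(g(x)+H^2\big),$$

*where $\delta=\delta(x)$ and $H=H(z(x))$.*

*Proof.* Write $z=z(x)$ and $x-\bar x_z=(v,\varphi)$, so that $|\varphi|\le1$. Since $s\le\psi$, we have $(\bar s_z-\psi)_+\le|\varphi|$. The left side is Lipschitz with maximum $H$, so its integral is at least $cH^3$. This proves the second assertion.

Let $\mathcal Q$ be the second variation at $\bar x_z$, evaluated on $(v,\varphi)$. That form is a compact perturbation of a coercive one, and $(v,\varphi)$ is orthogonal to its kernel. So $\mathcal Q\ge c\delta^2$. Expanding,

$$L(x)-\bar L=\tfrac12\mathcal Q+N_3+N_4,\qquad \partial_uL(x)[v]+\partial_sL(x)[\varphi]=\mathcal Q+3N_3+4N_4,$$

where $N_3=\int(\bar s_z\varphi|\nabla v|^2+\varphi^2\varepsilon(\bar u_z)\cdot\nabla v)$ and $N_4=\frac12\int\varphi^2|\nabla v|^2$. The upper bound for $L(x)-\bar L$ follows.

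By (2.2) and Lemma 1(i),

$$\|\nabla(U(s)-\bar u_z)\|_{q_0}\le C\delta. \tag{5.1}$$

Split $v=(u-U(s))+(U(s)-\bar u_z)$. Since $H^1\subset L^q$ for all $q<\infty$, we get $|N_3|+N_4\le C(g_1+\delta^3)$. Hence $L(x)-\bar L\ge c\delta^2-Cg_1$ in a thin tube. Applied to the nearby state $(U(s),s)$, this gives $L(U(s),s)\ge\bar L$, that is, $g_1\le L(x)-\bar L$. The lower bound follows.

For the last assertion, note that $\bar s_z-H$ is admissible, because $H$ is small. Let $\chi=\varphi+H$, so that $\|\chi\|_u^2\le C(\delta^2+H^2)$. Comparing $s$ with $s-t\chi$ for $0<t\le1$ gives

$$\partial_sL(x)[\chi]\le g_2/t+Ct(\delta^2+H^2).$$

Also $|\partial_sL(x)[1]|\le C\delta$ and $\partial_uL(x)[v]\le C\delta\sqrt{g_1}$. Therefore

$$c\delta^2\le C\big(g_1+\delta^3+\delta\sqrt{g_1}+H\delta+t\delta^2+tH^2\big)+g_2/t .$$

Fix $t$ small and absorb the terms in $\delta$ into the left side. ∎

Suppose a $\vartheta$-sequence starts close enough to $\mathcal M$. The gaps are at most those for $\psi\equiv1$, which are uniformly small near $\mathcal M$. By Lemma 3, a half step stays in the tube. By Lemma 5 and the decrease of $L$, it ends close to $\mathcal M$ again. So the whole sequence stays in the tube.

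Put $e_k=L_k-\bar L\ge0$, $z_k=z(x^k)$ and $H_k=H(z_k)$. Lemmas 3 and 5 give, with constants depending on $\vartheta$,

$$e_k\le C_1(\Delta_k+H_k^2),\qquad H_k^6\le Ce_k,\qquad |z_{k+1}-z_k|\le C\sqrt{e_k}. \tag{5.2}$$

### 5.3 The obstacle

Let $\zeta$ be an even cutoff with $0\le\zeta\le1$, equal to $1$ on $B_r(0)$, supported in $B_{2r}(0)$, and with $|\nabla\zeta|\le2/r$. Set

$$\psi_0=(1-\zeta)(\bar s+r^2)+\zeta\,\bar s(0).$$

Then $\psi_0\to\bar s$ in $C^1$ as $r\to0$. Fix $r$ so small that (5.2) applies to sequences starting at $(U(\psi_0),\psi_0)$. By Lemma 4(ii), there are $r_1\in(0,r)$ and $c_1>0$ with

$$\psi_0(y)-\bar s_z(y)\ge c_1|y-z|^2\qquad(y\in\Omega,\ |z|\le r_1). \tag{5.3}$$

Take a small $R\le r_1/6$ and put $\rho_0=R/(56e^{20})$. Let $\mathcal C$ be a circle of radius $R$ whose centre is at distance $R+\rho_0$ from $0$. Use polar coordinates $(R+\rho,\alpha)$ about that centre. For $0<\rho\le3R$ define

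$$\omega=\rho^{-1}\exp\big(10+10\cos(\alpha+\log\rho)\big),\qquad h_n=\chi(\rho)e^{-n\omega}.$$

Here $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ for $\rho\le2R$, and $\chi=0$ near $3R$. Extend $h_n$ by zero. Then $h_n\in C^\infty$, and $h_n\to0$ with all derivatives as $n\to\infty$. Our obstacle is

$$\psi=\psi_0-h_n,\qquad n\text{ large}.$$

Let $\mathcal A=\{0<\rho\le R\}$. For $z\in\mathcal A$ let $B(z)$ be the closed disc of radius $\rho(z)^3$ about $z$. We have $|\nabla^j\log\omega|\le C\rho^{-j}$ for $j=1,2$, with an absolute constant. The vector field $\partial_\alpha-\rho\partial_\rho$ has length at most $7R$, and the derivative of $\log\omega$ along it is $1$. So for small $R$ and all $z\in\mathcal A$,

$$\tfrac12\omega(z)\le\omega(y)\le2\omega(z)\quad\text{and}\quad\nabla\omega(y)\cdot\nabla\omega(z)>0\qquad(y\in B(z)). \tag{5.4}$$

**Lemma 6.** *For large $n$:*

*(i) $H(z)\ge e^{-n\omega(z)}$ if $0<\rho(z)\le2R$, and $H(z)\le e^{-n\omega(z)/2}$ if $z\in\mathcal A$;*

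*(ii) no critical point $x\in\mathcal X_\psi$ in the tube has $z(x)\in\mathcal A$.*

*Proof.* We first claim that for any fixed $C$, all large $n$ and all $z\in\mathcal A$,

$$c_1|y-z|^2\le h_n(y)+Ce^{-n/(2\rho(z))}\quad\Longrightarrow\quad y\in B(z). \tag{5.5}$$

Let $t=\rho(z)+|y-z|$. Since $\omega\ge1/\rho$, the right side of the hypothesis is at most $(1+C)e^{-n/(2t)}\le C'n^{-6}t^6$. Thus $|y-z|\le C''n^{-3}(\rho(z)^3+|y-z|^3)$. As the torus is bounded, (5.5) follows.

(i) Evaluating $\bar s_z-\psi$ at $z$ gives the lower bound. At a maximum point $y$ of $\bar s_z-\psi$, (5.3) gives $0<H(z)\le h_n(y)-c_1|y-z|^2$. So $y\in B(z)$ by (5.5), and (5.4) gives the upper bound.

(ii) Suppose $x=(u,s)$ is such a point, and let $z=z(x)$. Then

$$-\ell^2\Delta s+(1+|\varepsilon(u)|^2)s=1-\mu,$$

with $\mu\ge0$ supported in $\{s=\psi\}$. By (5.1), $|\varepsilon(u)|^2\in L^{q_0/2}$. The Lewy–Stampacchia inequality [20] gives $\mu\le(1+\ell^2\Delta\psi)_+$, so $\mu$ is bounded. Hence $s$ is Hölder continuous, and elliptic regularity yields $u,s\in C^1\cap H^2$.

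The difference $\varphi=s-\bar s_z$ satisfies

$$-\ell^2\Delta\varphi+(1+|\varepsilon(\bar u_z)|^2)\varphi\le\big||\varepsilon(u)|^2-|\varepsilon(\bar u_z)|^2\big| .$$

By (5.1), the right side is $O(\delta(x))$ in $L^{q_0/2}$. The maximum principle, (F1) and Lemma 5 give $\varphi\le C\delta(x)\le CH(z)$. At a contact point $y$, (5.3) then gives $c_1|y-z|^2\le h_n(y)+CH(z)$. By (i) and (5.5), the contact set lies in $B(z)$.

Translation invariance gives $\partial_uL(x)[\partial_iu]+\partial_sL(x)[\partial_is]=0$ for $i=1,2$, that is, $\int\mu\nabla s=0$. On the contact set, $\nabla s=\nabla\psi=nh_n\nabla\omega$. By (5.4) this forces $\mu=0$.

So $x$ is also critical for the obstacle $1$, and Lemma 5 for that obstacle gives $\delta(x)=0$. This contradicts $0<H(z)^3\le C\delta(x)$. ∎

### 5.4 Proof of Theorem 4

Consider a $\vartheta$-sequence starting at distance less than $\epsilon_1$ from $\bar x$. We take $\epsilon_1$ small, independently of $n$, and then $n$ large. Such starting points exist in $\mathcal X_\psi$, for example $(\bar u,\bar s-H(0))$. For small $\epsilon_1$ we have $\rho_0/2\le\rho(z_0)\le2\rho_0$.

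*Step 1: the steps are short.* Call $k$ *slow* if $e_k\le2C_1H_k^2$. Otherwise (5.2) gives $e_{k+1}\le(1-\frac1{2C_1})e_k$. Call $0$ and the slow indices *anchors*.

If $j$ is the last anchor before $k$, summing a geometric series gives $|z_k-z_j|\le C\sqrt{e_j}$. If moreover $z_j\in\mathcal A$, then

$$z_k\in B(z_j). \tag{5.6}$$

For $j=0$ this holds because $\epsilon_1$ is small. For slow $j$ it holds for large $n$, because Lemma 6(i) gives $e_j\le Ce^{-n\omega(z_j)}\le Ce^{-n/\rho(z_j)}$.

*Step 2: $\omega$ is almost monotone.* We show by induction on $k$ that

$$z_k\in\mathcal A\qquad\text{and}\qquad\omega(z_k)\ge\omega(z_i)/28\quad(i\le k). \tag{5.7}$$

Assume $z_0,\dots,z_{k-1}\in\mathcal A$. By (5.6), $0<\rho(z_k)\le2R$. Given $i<k$, let $j$ be the last anchor with $j\le i$. Then $\omega(z_i)\le2\omega(z_j)$ by (5.4) and (5.6).

If $[j,k-1]$ contains no slow index, then $\omega(z_k)\ge\omega(z_j)/2$. Otherwise let $j'$ be the first one. Then $\omega(z_{j'})\ge\omega(z_j)/2$, and

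$$e^{-6n\omega(z_k)}\le H_k^6\le Ce_k\le Ce_{j'}\le Ce^{-n\omega(z_{j'})}.$$

For large $n$ this gives $\omega(z_k)\ge\omega(z_{j'})/7$. The inequality in (5.7) follows in both cases. Taking $i=0$ and using $1\le\rho\omega\le e^{20}$ gives $\rho(z_k)\le56e^{20}\rho_0=R$, which closes the induction.

*Step 3: the cluster set.* Every cluster point $x$ is critical by Lemma 3, and $z(x)\in\overline{\mathcal A}$. Lemma 6(ii) gives $z(x)\in\mathcal C$. There $H=0$ by Lemma 6(i) and continuity, so $x=\bar x_{z(x)}$ by Lemma 5. In particular $\rho(z_k)\to0$.

Lift the polar angles of $z_k$ to real numbers $\alpha_k$ with small increments. By (5.6), the increments of both $\alpha_k$ and $\log\rho(z_k)$ tend to zero.

Suppose some point of $\mathcal C$ is not a cluster point of $(z_k)$. Then $\alpha_k$ eventually stays in an interval of length $2\pi$. The phase $\tau_k=\alpha_k+\log\rho(z_k)$ therefore tends to $-\infty$, with increments tending to zero. So there are large $i<k$ and an integer $N$ with

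$$|\tau_i+2\pi N|\le\tfrac12,\qquad |\tau_k+2\pi N+\pi|\le\tfrac12 .$$

For these indices,

$$\log\frac{\omega(z_k)}{\omega(z_i)}=(\tau_i-\tau_k)+(\alpha_k-\alpha_i)+10(\cos\tau_k-\cos\tau_i)\le3\pi+1-20\cos\tfrac12<-7 .$$

This contradicts (5.7) and proves (a).

*Step 4: the usual initialization.* First run (1.2) with obstacle $\psi_0$ from $(U(\psi_0),\psi_0)$. The scheme preserves the parities in Lemma 4(i), so $z_k=-z_k$ on the torus. Only four points satisfy this. For small $r$, the point $z_0$ is near $0$ and all steps are small, so $z_k=0$ for all $k$. Then $H_k=0$, and (5.2) gives $e_k\to0$. Hence some iterate, of index $k_0$, is at distance less than $\epsilon_1$ from $\bar x$.

The minimizer $S(u)$ converges when $u$ converges in $H^1$ and $\psi_0-h_n\to\psi_0$. To see this, note that the admissible sets are contained in that of $\psi_0$, multiply the limiting minimizer by $1-h_n/\psi_0$ to obtain a competitor, and use (2.1). Together with the continuity of $U$, this shows that for large $n$ and $s^0$ near $\psi=\psi_0-h_n$, iterate $k_0$ is still at distance less than $\epsilon_1$ from $\bar x$. Part (a) applies from that index on, which proves (b). ∎

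## 6. Discussion and conclusions

For the unconstrained Ambrosio–Tortorelli model with $\eta>0$, the principle of [11] holds in function space under (A1) and (A2): a fixed fraction of progress on each subproblem gives convergence. The preconditioner must be uniformly effective. We claim no mesh-independent rate for pointwise Gauss–Seidel sweeps, whose $\vartheta$ deteriorates under refinement.

With irreversibility, even exact inner solves do not ensure convergence. This also limits what finite-dimensional KL arguments can give. Suppose a family of discretizations reproduces each fixed iterate of Theorem 4(b) as the mesh size tends to zero. Then the lengths of the discrete sequences tend to infinity, even if each of them converges.

Our example is periodic and strongly damaged, with $\ell$ large compared with the cell. Beyond Lemma 4 the proof does not use these parameter values, so it applies to every pattern of the periodic model with properties (i)–(iii). We leave open whether convergence holds for analytic obstacles, and whether Theorem 3 extends to $\eta=0$.
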